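# How Much Extra Budget Is Needed to Minimize the Number of Active Special Arcs in the Maximum Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel interdiction problem of Lopes da Silva, Sharkey, and Song, in which a leader removes arcs so that few special arcs carry flow in the follower's maximum flow. We ask by what factor the budget must grow before a polynomial-time leader can do as well as an optimal leader with the original budget. For the optimistic variant with integer capacities at most $U$, interdiction costs between $1$ and $\rho$, and special arcs of unit capacity, the factor $2\rho U$ suffices. Assuming the Unique Games Conjecture and P ≠ NP, no smaller constant suffices for any fixed positive integers $\rho$ and $U$. This holds even on networks with two layers of nodes, and even if the objective may be missed by an arbitrary factor. With unit capacities and costs, the threshold under these assumptions is thus exactly two. For the pessimistic variant, unless P = NP, even the factor $m^{1-\varepsilon}$ fails on acyclic networks with $m$ arcs of unit capacity and cost.

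**Keywords:** bilevel optimization • network interdiction • approximation algorithms • computational complexity

## 1. Introduction

We consider a leader who spends a budget $R$ on removing arcs from a capacitated network, after which a follower sends a maximum flow from the source $s$ to the sink $t$. The leader wants few arcs of a given special set to be *active*, that is, to carry flow. Lopes da Silva et al. (2025) introduced this model for disrupting human trafficking, where flow measures a trafficker's activity and special arcs represent victims. Ties among maximum flows favor the leader in the *optimistic* variant and go against the leader in the *pessimistic* variant. Both variants are NP-hard.

Can a larger budget make up for the inability to solve the problem exactly? The leader cannot dictate a flow. A flow that avoids the special arcs is useful only if the leader can afford to make it maximum, and removing an arc may push the follower onto special arcs that were previously idle.

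A small example shows the difficulty. Take a path $s\to g\to e\to t$ of ordinary arcs. Add two parallel special arcs from $s$ to $e$ and two from $g$ to $t$, and let all capacities and costs be one. The maximum flow value is two, so the ordinary path is only one unit short. Yet after any single removal, every maximum flow still uses a special arc. The leader needs two removals, such as $(s,g)$ and $(e,t)$, because the ordinary path leaves the minimum cut $\{s,e\}$ twice. We show that this doubling is the worst that can happen, and that recognizing when it can be avoided is hard under the Unique Games Conjecture (UGC).

Our contributions are the following.

1. We show that an integral flow that is $\Delta$ units short of the maximum contains a flow that becomes maximum after at most $2\Delta$ removals. For integer capacities at most $U$, costs in $[1,\rho]$, and special arcs of unit capacity, this gives a polynomial-time algorithm that spends at most $2\rho UR$ and matches the optimistic optimum for budget $R$ (Theorem 1).

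2. Our main result is that, under the UGC and P ≠ NP, the constant $2\rho U$ is best possible for every fixed pair of positive integers $\rho,U$, already on Two-Layer networks (Theorem 2).

3. With unit capacities and costs, we solve the optimistic problem exactly when all special arcs meet the same terminal. We show that it is NP-hard when each special arc may meet either terminal (Corollary 1 and Proposition 1).

4. For the pessimistic problem on acyclic networks with $m$ arcs of unit capacity and cost, the budget factor $m$ is trivially sufficient. We show that $m^{1-\varepsilon}$ is not, for any fixed $\varepsilon>0$, unless P = NP (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 gives the algorithm, Sections 5 and 6 give the lower bounds, and Section 7 concludes.

## 2. Literature Review

### 2.1. Interdiction of Active Special Arcs

The closest work is Lopes da Silva et al. (2025). They prove that both variants are polynomially solvable on Single-Layer networks and NP-hard on Two-Layer networks, and they derive exact single-level formulations. When all special arcs meet one terminal, they reduce the pessimistic problem to the maximum flow interdiction problem of Wood (1993). Their experiments find the pessimistic formulations much harder to solve, although their complexity results do not distinguish the variants. Theorems 1 and 3 supply such a distinction. We know of no earlier approximation guarantee for this model on general networks.

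### 2.2. Interdiction with an Enlarged Budget

Allowing the budget to be exceeded is an established idea. For maximum flow interdiction, Burch et al. (2003) find either a 2-approximate plan within budget or a plan of at most twice the budget that matches the optimum. Chestnut and Zenklusen (2017) extend this to a broad class of problems. These methods dualize a min-max problem in which the players oppose each other on one objective, and the user cannot choose which guarantee is obtained. Here the players have different objectives, and our guarantee comes from counting how often paths cross a cut.

### 2.3. Inverse Optimization

Making a given flow maximum by changing capacities is the inverse maximum flow problem (Yang et al. 1997, Deaconu 2008). Partial inverse problems prescribe only part of the solution; see Gassner (2010) for the hardness of the minimum cut version and Ley and Merkert (2024) for solution methods. Miller et al. (2022) remove edges to steer a shortest path. Deactivating all special arcs is a problem of this partial type, since the leader must choose the flow together with the cut that certifies it.

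## 3. Problem Statement

Let $G=(N,A)$ have $m$ arcs, with positive integer capacities $u_a$ and positive interdiction costs $r_a$. No arc enters $s$ or leaves $t$. Arcs in $\mathcal A\subseteq A$ are *special* and the rest are *ordinary*. Parallel arcs are allowed, but none of our hardness results needs them. We write $\lambda$ for the maximum flow value, and $\delta^+(v)$ and $\delta^-(v)$ for the arcs leaving and entering $v$. For a vector $y$ and an arc set $F$, let $y(F)=\sum_{a\in F}y_a$.

For $D\subseteq A$, let $\mathrm{opt}(D)$ and $\mathrm{pes}(D)$ be the smallest and largest numbers of active special arcs in a maximum flow of $G-D$. The two variants are

$$\mathrm{OPT}(R)=\min_{r(D)\le R}\mathrm{opt}(D),\qquad \mathrm{PES}(R)=\min_{r(D)\le R}\mathrm{pes}(D).$$

An *$(\alpha,\beta)$-approximation* for the optimistic problem is a polynomial-time algorithm that returns $D$ with $r(D)\le\alpha R$ and $\mathrm{opt}(D)\le\beta\,\mathrm{OPT}(R)$. The pessimistic definition is analogous. We say that $D$ *clears* $G$ if $\mathrm{opt}(D)=0$. Both $\mathrm{opt}(D)=0$ and $\mathrm{pes}(D)=0$ can be tested by linear programming.

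For positive integers $\rho$ and $U$, let $\mathcal N(\rho,U)$ be the class of networks with capacities at most $U$ and costs in $[1,\rho]$. Members of $\mathcal N(1,1)$ are *unit networks*. In a *Two-Layer* network, every arc goes from $s$ to a first layer of nodes, from the first layer to a second, or from the second to $t$. A network is *all-source* if every special arc leaves $s$, and *all-sink* if every special arc enters $t$.

A *cut* is a node set $S$ with $s\in S$ and $t\notin S$. Arcs leaving $S$ are *forward* and arcs entering $S$ are *backward*. By the max-flow min-cut theorem, a flow $x$ in $G-D$ is maximum if and only if some cut satisfies

$$x_a=u_a\ \text{ for all forward } a\notin D,\qquad x_a=0\ \text{ for all backward } a. \tag{1}$$

In that case every minimum cut of $G-D$ satisfies (1).

## 4. An Algorithm for the Optimistic Problem

### 4.1. Making a Flow Maximum

Fix any minimum cut $S$ of $G$. Call an $s$-$t$ path *direct* if it has exactly one forward arc. A direct path has no backward arc.

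**Lemma 1.** *Suppose that $\lambda-j$ direct paths, each carrying one unit, together respect the capacities. Then there is a set $D$ of at most $j$ arcs such that the paths avoiding $D$ form a maximum flow of $G-D$.*

**Proof.** Let $D$ be the set of forward arcs that the paths leave unsaturated. The unused forward capacity totals $j$, and each arc of $D$ accounts for at least one unit, so $|D|\le j$. A path through $D$ has no other forward arc. Discarding these paths therefore leaves the remaining forward arcs saturated, and (1) holds. □

**Lemma 2.** *Given an integral flow $x$ of value $\lambda-\Delta$, one can find in polynomial time a set $D$ with $|D|\le2\Delta$ and a maximum flow of $G-D$ whose active special arcs are all active in $x$. On all-source and all-sink networks one can achieve $|D|\le\Delta$.*

**Proof.** Decompose $x$ into unit paths and cycles, and discard the cycles. Suppose that $n_1$ paths are direct and $n_2$ are not. The forward arcs have total capacity $\lambda$, so

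$$n_1+n_2=\lambda-\Delta,\qquad n_1+2n_2\le\lambda .$$

Hence $n_1\ge\lambda-2\Delta$, and Lemma 1 applies to the direct paths.

On an all-sink network, first augment $x$ to an integral maximum flow $x'$ along shortest augmenting paths. These paths never leave $t$, so $x'_a\ge x_a$ for all $a\in\delta^-(t)$. Every path in a decomposition of $x'$ is direct by (1). For each $a\in\delta^-(t)$, keep $x_a$ of the paths that end in $a$, and apply Lemma 1 with $j=\Delta$. The all-source case follows by reversing the network. Storing paths with multiplicities makes all steps polynomial. □

### 4.2. The Approximation Guarantee

Let $\sigma=\max_a u_a/r_a$ and $\kappa=\sigma\max_a r_a$, and let $u_{\mathcal A}$ be the largest capacity of a special arc. On $\mathcal N(\rho,U)$ we have $\kappa\le\rho U$.

**Algorithm 1**

1. Set $d=\max\{0,\lambda-\lfloor\sigma R\rfloor\}$.
2. By a minimum cost flow computation, find an integral flow $x$ of value $d$ that minimizes $x(\mathcal A)$.
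3. Return the set $D$ that Lemma 2 gives for $x$.

**Theorem 1.** *Algorithm 1 is a $(2\kappa,u_{\mathcal A})$-approximation for the optimistic problem, and a $(\kappa,u_{\mathcal A})$-approximation on all-source and all-sink networks. In particular, it is a $(2\rho U,1)$-approximation on networks in $\mathcal N(\rho,U)$ whose special arcs have unit capacity.*

**Proof.** An optimal plan removes at most $\lfloor\sigma R\rfloor$ units of capacity, so the follower's optimistic response has value at least $d$. Scaled to value $d$, that response puts at most $u_{\mathcal A}\mathrm{OPT}(R)$ units on special arcs. Thus $x(\mathcal A)\le u_{\mathcal A}\mathrm{OPT}(R)$. Since $x$ is integral, it has at most $x(\mathcal A)$ active special arcs, and Lemma 2 bounds $\mathrm{opt}(D)$ by the same number. Finally, $\Delta=\lambda-d\le\sigma R$, which gives both bounds on $r(D)$. □

**Corollary 1.** *On unit networks the optimistic problem has a $(2,1)$-approximation. On all-source and all-sink unit networks it is polynomial-time solvable.*

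The second statement needs all special arcs to meet the same terminal.

**Proposition 1.** *Deciding whether $\mathrm{OPT}(R)=0$ is NP-hard on unit networks in which every special arc leaves $s$ or enters $t$.*

**Proof.** We reduce from deciding whether a graph $(V,E)$ has a vertex cover of size at most $k$. Use the nodes $\{s,t\}\cup V\cup E$ and set $R=2|E|+k$. For each $v\in V$, create $\deg(v)$ ordinary arcs $(s,v)$ and $\deg(v)+1$ special arcs $(v,t)$. For each $e\in E$, create ordinary arcs from its two ends to $e$, an ordinary arc $(e,t)$, and $R+1$ special arcs $(s,e)$.

Given a cover $C$, remove the arcs $(v,t)$ with $v\in C$ and the arcs $(s,v)$ with $v\in V\setminus C$. This costs $2|E|+|C|$. Route one unit through each $e$ by way of an end in $C$. The cut $\{s\}\cup C\cup E$ satisfies (1), so the network is cleared.

Conversely, let $D$ clear the network with $|D|\le R$. Take a maximum flow that avoids the special arcs and a cut $S$ satisfying (1). Every special forward arc lies in $D$, so $E\subseteq S$ and each $v\in C:=S\cap V$ costs $\deg(v)+1$. A node $v\in V\setminus C$ sends no flow, so its $\deg(v)$ incoming arcs lie in $D$. An edge $e$ not covered by $C$ receives no flow, so $(e,t)\in D$. Hence $|C|$ plus the number of uncovered edges is at most $k$, and adding one end of each uncovered edge gives a cover.

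To eliminate parallel arcs, subdivide them, keeping only the piece at the terminal special when the original arc was special. □

## 5. Optimality of the Budget Factor

The lower bound has three steps. We first show that it is hard to make chains of inequalities hold with equality. We then give a transformation to Two-Layer networks. Finally, we build a network in which every strict inequality costs the leader $\rho U$.

### 5.1. Chains of Inequalities

We use one external hardness result, which rests on the UGC of Khot (2002).

**Theorem A** (O'Donnell et al. 2015). *Assume the UGC. For every $\theta\in(0,1/2)$ there is a positive integer $q$ with the following property. Given equations $z_w-z_v=c$ with integer constants $|c|\le q$ and weights summing to one, it is NP-hard to distinguish whether some integer assignment satisfies weight at least $1-\theta$ or every integer assignment satisfies weight at most $\theta$.*

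We may assume that $v\ne w$ in every equation. Equations with $v=w$ hold always or never, so they either decide the instance or have weight at most $2\theta$ and can be dropped after adjusting $\theta$.

A *term* is an expression $Y+d$, where $Y$ is a variable and $d\in\{0,\dots,Q\}$. A *chain of length $\ell$* is a list of inequalities $h_0\le h_1\le\dots\le h_\ell$ between terms. Chains may share variables. An assignment is *feasible* if it takes values in $\{0,\dots,Q\}$ and satisfies every inequality. It makes a chain *flat* if $h_0=\dots=h_\ell$.

**Lemma 3.** *Assume the UGC, and fix $\ell\ge1$ and a rational $\eta\in(0,1/2)$. Given $n$ chains of length $\ell$, with $Q$ written in unary, it is NP-hard to distinguish the following cases.*

- *Yes: some feasible assignment makes at least $(1-\eta)n$ chains flat.*
- *No: under every integer assignment, at most $\eta\ell n$ of the $\ell n$ inequalities hold with equality.*

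In the Yes case *all* inequalities must hold, although some equations in Theorem A fail. We achieve this by taking maxima along walks.

**Proof.** Put $k=\lceil4/\eta\rceil$, $M=k^\ell$, and $\theta=\eta/(8M)$. Take an instance from Theorem A with $\nu$ variables, and let $Q=(\nu+2M)q$.

*Construction.* Each equation $z_w-z_v=c$ defines two steps, $(v,c,w)$ and $(w,-c,v)$, each with half its weight. Draw a walk $v_1,c_1,v_2,\dots,c_{M-1},v_M$ as follows. The first step is drawn by weight. Each later step is drawn in proportion to weight among the steps that start at the current variable. The start and end of a weighted random step have the same distribution, so all steps of the walk have the same distribution. Put $C_i=c_1+\dots+c_{i-1}$.

Create a variable $Y_\tau$ for every walk $\tau$ with at most $M$ positions, including walks with one position. For an interval $I=[i,j]$ of positions of the random walk, let $\tau(I)=(v_i,c_i,\dots,v_j)$ and define the term

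$$h_I=Y_{\tau(I)}-C_i+Mq .$$

Choose a position uniformly and independently of the walk. For $j=0,\dots,\ell$, split $[1,M]$ into consecutive blocks of size $k^j$, and let $I_j$ be the block containing the chosen position. This gives a random chain $h_{I_0}\le\dots\le h_{I_\ell}$.

*Yes case.* Let $z$ satisfy weight at least $1-\theta$. By shifting each connected component of the satisfied equations, we may assume that $0\le z_v\le\nu q$. Set

$$Y_{\tau(I)}=\max_{l\in I}\{z_{v_l}-(C_l-C_{\min I})\}.$$

The right side depends only on $\tau(I)$ and lies in $\{0,\dots,Q\}$. Then $h_I=Mq+\max_{l\in I}(z_{v_l}-C_l)$, which is monotone in $I$, so every inequality holds. If $z$ satisfies all steps of the walk, then $z_{v_l}-C_l$ does not depend on $l$ and the chain is flat. This fails with probability at most $M\theta\le\eta/2$.

*No case.* Fix any integer assignment $Y$. We claim that any two fixed disjoint intervals satisfy

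$$\Pr[h_I=h_J]\le4\theta. \tag{2}$$

Let $I$ precede $J$, and let $i=\max I$. The integer $\xi=h_I+C_i$ depends only on the walk up to $v_i$. The integer $\xi'=h_J+C_{i+1}$ depends only on the walk from $v_{i+1}$ onward. Moreover, $h_I=h_J$ exactly when $\xi'-\xi=c_i$. Given step $i$, the values $\xi$ and $\xi'$ are independent, and their laws depend only on $v_i$ and $v_{i+1}$, respectively.

Now assign each $z_v$ independently. With probability $1/2$, sample it from the law of $\xi$ given $v_i=v$. Otherwise, sample it from the law of $\xi'$ given $v_{i+1}=v$. The expected satisfied weight is at least $\frac14\Pr[h_I=h_J]$ and at most $\theta$, which proves (2).

For a fixed block of size $k^j$ with $j\ge1$, let $W$ count its $k$ sub-blocks of size $k^{j-1}$ whose term has the same value as its own. Since $W\le1+\binom W2$, inequality (2) gives $\mathbb E W\le1+4\theta\binom k2$. Given $I_j$, the block $I_{j-1}$ is a uniform sub-block. Therefore

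$$\Pr[h_{I_{j-1}}=h_{I_j}]\le 1/k+2k\theta\le\eta/2 .$$

*Removing the probabilities.* Since $M$ is constant, the number $Z$ of outcomes is polynomial. Put $T=\lceil2Z/\eta\rceil$ and take $\lceil T\pi\rceil$ copies of the chain of each outcome of probability $\pi$. Then $n\ge T$. A $[0,1]$-valued function of the outcome with mean at most $\eta/2$ sums over these copies to at most $T\eta/2+Z\le\eta n$. Apply this to the indicator of not being flat in the Yes case, and to the fraction of equalities in the No case. □

### 5.2. Passing to Two-Layer Networks

Call a forward arc $(v,w)$ of a cut *stranded* if either

- $v\ne s$ and every ordinary arc entering $v$ is backward, or
- $w\ne t$ and every ordinary arc leaving $w$ is backward.

A flow that satisfies (1) and avoids the special arcs cannot use a stranded arc. The next lemma shows that the leader must still pay for such arcs after a transformation to two layers. It adapts the classical reduction from flows to bipartite matchings. Complete bipartite gadgets that withstand interdiction were used earlier by Zenklusen (2010).

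**Lemma 4.** *Given $G\in\mathcal N(\rho,U)$ and a positive integer $K$, one can construct a Two-Layer network $\hat G\in\mathcal N(\rho,U)$ without parallel arcs, in time polynomial in the size of $G$, $K$, and $U$. Its special arcs have the same capacities as those of $G$, and the following hold.*

*(a) If $G$ can be cleared at cost $C$, then so can $\hat G$.*

*(b) If $\hat G$ can be cleared at cost $C\le K$, then $G$ has a cut such that $r(F)\le C$ whenever $F$ is a set of special forward arcs or a set of node-disjoint stranded arcs.*

**Proof.** For each arc $a$, create a path $s\to a^+\to a^-\to t$ whose three arcs have capacity $u_a$. Its middle arc has cost $r_a$ and is special exactly when $a$ is. Every other arc of $\hat G$ is ordinary and has cost $\rho$.

Put $B=(U+2)(K+U)$. For each node $v\ne s,t$, form two sets.

- $N_v^+$ consists of the nodes $a^+$ with $a\in\delta^+(v)$ and of $B+u(\delta^-(v))$ dummy nodes. Each dummy has a unit-capacity arc from $s$.
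- $N_v^-$ consists of the nodes $a^-$ with $a\in\delta^-(v)$ and of $B+u(\delta^+(v))$ dummy nodes. Each dummy has a unit-capacity arc to $t$.

Add a unit-capacity arc from every node of $N_v^+$ to every node of $N_v^-$. The source arcs of $N_v^+$ and the sink arcs of $N_v^-$ have equal total capacity.

(a) Let $D$ clear $G$. Take an integral maximum flow $y$ of $G-D$ that avoids $\mathcal A$, and a cut $S$ satisfying (1). Remove the middle arcs corresponding to $D$, and send $y_a$ along the path of each arc $a$.

For each $v\neq s,t$, extend this flow as follows. For $a\in\delta^+(v)$, send $u_a-y_a$ further units through $a^+$ and unused dummies of $N_v^-$. For $a\in\delta^-(v)$, send $u_a-y_a$ further units through unused dummies of $N_v^+$ and $a^-$. There remain $B+y(\delta^+(v))=B+y(\delta^-(v))$ dummies on each side. Match them, and send one unit through each pair. All source arcs of $N_v^+$ and all sink arcs of $N_v^-$ are now saturated.

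Place $a^+$ on the side of $S$ that contains the tail of $a$, place $a^-$ with the head of $a$, and place the dummies of $v$ with $v$. This cut satisfies (1).

(b) Let $\hat D$ clear $\hat G$ at cost $C\le K$, so that $|\hat D|\le K$. Take a maximum flow $x$ that avoids the special arcs and a cut $\hat S$ satisfying (1). We claim that each $v\ne s,t$ satisfies

$$N_v^-\subseteq\hat S\quad\text{or}\quad N_v^+\cap\hat S=\emptyset. \tag{3}$$

Suppose instead that $i\in N_v^+\cap\hat S$ and $j\in N_v^-\setminus\hat S$. Each arc from $i$ to $N_v^-\setminus\hat S$ is removed or saturated, and $i$ receives at most $U$ units. Hence $|N_v^-\setminus\hat S|\le K+U$. The same argument at $j$ gives $|N_v^+\cap\hat S|\le K+U$. So at least $B-2K-U$ dummies of $N_v^+$ lie outside $\hat S$ and keep their source arcs. By (1), each receives one unit and sends it to $N_v^-\setminus\hat S$. That set can pass on at most $U(K+U)<B-2K-U$ units, a contradiction.

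Let $S=\{s\}\cup\{v\ne s,t:N_v^-\subseteq\hat S\}$, and let $y_a$ be the flow on $(a^+,a^-)$. If $a$ is backward for $S$, then $(a^+,a^-)$ is backward for $\hat S$ by (3), so $y_a=0$.

If $a=(v,w)$ is forward for $S$ and its path avoids $\hat D$, then $y_a>0$, as the following cases show.

- If $a^+\notin\hat S$, its source arc is saturated. Its outgoing arcs other than the middle arc end in $N_v^-\subseteq\hat S$ and carry no flow. There are no such arcs if $v=s$.
- If $a^-\in\hat S$, the symmetric argument applies, using (3) at $w$.
- Otherwise, the middle arc is forward and saturated.

We now charge each $a=(v,w)\in F$ to its own arc of $\hat D$ of cost at least $r_a$. If the path of $a$ meets $\hat D$, we use an arc of that path. This covers all special forward arcs, since they have $y_a=0$.

Otherwise $a$ is stranded and $y_a>0$. Suppose it is stranded at $v$, so that $y(\delta^-(v))=0<y(\delta^+(v))$. By conservation over $N_v^+\cup N_v^-$, the sink arcs of $N_v^-$ carry less than their total capacity. They are all forward, so one lies in $\hat D$, and we charge $a$ to it. If $a$ is stranded at $w$, we symmetrically use a source arc of $N_w^+$. Arcs charged in this way cost $\rho$ and lie on no path of a forward arc. They are distinct because the arcs of $F$ are node-disjoint. Hence $r(F)\le C$. □

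### 5.3. The Reduction

**Theorem 2.** *Assume the UGC, and fix positive integers $\rho,U$ and $\varepsilon\in(0,1)$. On Two-Layer networks in $\mathcal N(\rho,U)$ whose special arcs have unit capacity, it is NP-hard to distinguish $\mathrm{OPT}(R)=0$ from $\mathrm{OPT}((2\rho U-\varepsilon)R)>0$. Consequently, unless P = NP, there is no $(2\rho U-\varepsilon,\beta)$-approximation for any $\beta$.*

**Proof.** Choose an integer $L\ge3$ such that

$$2\rho U(L-1)>(2\rho U-\varepsilon)(L+1+2\rho U). \tag{4}$$

Take $n$ chains from Lemma 3 with $\ell=2L$ and $\eta=1/L$. Set $R=n(L+1+2\rho U)$ and $K=2\rho UR$. We build a network $G$ and output the network $\hat G$ of Lemma 4.

*Construction.* Every node other than $s$ and $t$ has a *tag* of the form "$h\ge p$" for a term $h=Y+d$. We identify this tag with "$Y\ge p-d$". Each chain $h_0\le\dots\le h_{2L}$ receives its own copies of the following ordinary arcs.

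- **Lanes.** For each term $h$ of even index, create a path $s\to c_0\to\dots\to c_{2Q+1}\to t$. Node $c_p$ has tag $h\ge p$.
- **Zigzags.** For each term $h$ of odd index, create $U$ separate copies of the path
$$s\to b_0\to g_0\to e_0\to b_1\to g_1\to e_1\to\dots\to e_{2Q}\to b_{2Q+1}\to t .$$
Nodes $b_p$ and $e_p$ have tag $h\ge p$, and $g_p$ has tag $h\ge p+1$.
- **Links.** For a zigzag of $h$, let $h'$ and $h''$ be the preceding and following terms, with lane nodes $c'_p$ and $c''_p$. Add the arcs $(c'_p,e_p)$ and $(g_p,c''_{p+1})$ for $0\le p\le2Q$.

A *bundle* consists of $K+1$ parallel special arcs. Add a bundle

1. from each node with tag $Y\ge j$ to each other node with tag $Y\ge j'$, for the same variable $Y$ and $j'\le j$;
2. from $s$ to each node with tag $Y\ge j$ and $j\le0$, and to $t$ from each node with tag $Y\ge j$ and $j>Q$;
3. parallel to each link.

Lane arcs have capacity $U$ and cost $1$. All other arcs have capacity $1$ and cost $\rho$.

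*Cuts and assignments.* For an assignment $Y$ with values in $\{0,\dots,Q\}$, let $S(Y)$ consist of $s$ and the nodes whose tags are true. No bundle of the first two types leaves $S(Y)$. Conversely, every cut with this property equals some $S(Y)$. To see this, give each variable the largest positive $j$ among its tags in the cut, or $0$ if there is none.

No bundle of the third type leaves $S(Y)$ exactly when $h'\le h\le h''$ for every term $h$ of odd index. Thus the cuts without a special forward arc are exactly the cuts $S(Y)$ with $Y$ feasible.

In such a cut, no link is forward. A lane whose term has value $X$ has one forward arc, $(c_X,c_{X+1})$. A zigzag whose term has value $X$ has two forward arcs, $(b_X,g_X)$ and $(e_X,b_{X+1})$, and the arc $(g_X,e_X)$ between them is backward.

*Yes case.* Take the feasible assignment $Y$ from Lemma 3 and the cut $S(Y)$. Remove the forward arc of every lane, and remove the forward arcs of all zigzags in chains that are not flat. The cost is at most

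$$n(L+1)+\eta n\cdot2\rho UL=R .$$

For each zigzag of a flat chain with common value $X$, send one unit along each of the paths

$$s\to b_0\to\dots\to b_X\to g_X\to c''_{X+1}\to\dots\to t,$$
$$s\to c'_0\to\dots\to c'_X\to e_X\to b_{X+1}\to\dots\to t .$$

The two paths use disjoint parts of the zigzag. The part of a lane before its removed arc serves only the $U$ zigzags of the next term, and the part after it serves only those of the previous term. So the capacities are respected. Every remaining forward arc is saturated, and no backward or special arc is used. By (1), $G$ is cleared at cost at most $R$. By Lemma 4(a), so is $\hat G$.

*No case.* Suppose that $\hat G$ is cleared at cost $C\le(2\rho U-\varepsilon)R\le K$, and take the cut from Lemma 4(b). A bundle costs more than $K$, so no bundle is forward. The cut is therefore $S(Y)$ for a feasible $Y$.

Consider a zigzag of a term $h$ with value $X$.

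- If $h'<h$, the two ordinary arcs entering $e_X$, namely $(g_X,e_X)$ and $(c'_X,e_X)$, are backward. So $(e_X,b_{X+1})$ is stranded.
- If $h<h''$, the two ordinary arcs leaving $g_X$, namely $(g_X,e_X)$ and $(g_X,c''_{X+1})$, are backward. So $(b_X,g_X)$ is stranded.

Each strict inequality thus yields $U$ stranded arcs of cost $\rho$, and all these arcs are node-disjoint. At least $(1-\eta)2Ln=2(L-1)n$ inequalities are strict. Lemma 4(b) gives $C\ge2\rho U(L-1)n$, which contradicts (4).

Finally, a $(2\rho U-\varepsilon,\beta)$-approximation returns a clearing set exactly in the Yes case, and this can be tested in polynomial time. □

**Remark 1.** A proof of the UGC has been announced by OpenAI (2026). With that result, Theorem 2 needs only P ≠ NP. We use the conjecture solely through Theorem A.

**Remark 2.** On Two-Layer unit networks without parallel arcs, clearing means deleting vertices and edges of a bipartite graph so that some maximum matching avoids a given edge set. If $\Delta$ is the drop in the matching number when that edge set is omitted, then at least $\Delta$ deletions are needed, and Lemma 2 finds a solution with at most $2\Delta$. Under the UGC and P ≠ NP, Theorem 2 shows that this ratio of two is optimal.

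## 6. The Pessimistic Problem

On unit networks the pessimistic problem has a trivial $(m,1)$-approximation: remove every arc if $R\ge1$, and none otherwise. We show that this is nearly best possible. The construction makes it expensive for the leader to destroy a single unit of flow, which is the step on which Lemma 1 relies.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. On acyclic unit networks with $m$ arcs, it is NP-hard to distinguish $\mathrm{PES}(R)=0$ from $\mathrm{PES}(m^{1-\varepsilon}R)>0$. Consequently, unless P = NP, the pessimistic problem has no $(m^{1-\varepsilon},\beta)$-approximation for any $\beta$.*

**Proof.** Given an acyclic digraph $H$, two terminals, and a list of node pairs, it is NP-complete to decide whether some path between the terminals contains at most one node of each pair (Gabow et al. 1976). We may make the pairs disjoint by replacing each paired node with a path that has one node for each of its pairs. We may also attach a new origin $z$ and a new destination $w_0$ that belong to no pair.

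Let $R$ be the number of arcs of $H$, let $n_0$ be $R$ plus the number of pairs, and put $M=(12n_0^2)^{\lceil1/\varepsilon\rceil}$.

*Construction.* The arcs of $H$ are ordinary. For each pair $\{v,w\}$, with $v$ before $w$ in a fixed topological order, add $M$ internally disjoint *detours* from $v$ to $w$, each made of two special arcs. For $i=1,\dots,M$, add a *cell* with new nodes $f_i,g_i,w_i$ and six arcs:

$$\text{ordinary: } (w_{i-1},w_i),\ (s,f_i),\ (f_i,g_i),\ (g_i,t);\qquad \text{special: } (f_i,w_{i-1}),\ (w_i,g_i).$$

Finally, add ordinary arcs $(s,z)$ and $(w_M,t)$. The network is acyclic and $m\le11Mn_0$. Hence $m^{1-\varepsilon}R\le11n_0^2M^{1-\varepsilon}<M$.

*Yes case.* Let $P$ be a valid path, and remove the arcs of $H$ outside $P$. Send one unit along each path $s\to f_i\to g_i\to t$, and one unit through $P$ and $w_0,\dots,w_M$. This flow has value $M+1$, so every maximum flow saturates all arcs leaving $s$.

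Consider any maximum flow. Each pair has a node outside $P$. The only remaining arcs at that node belong to the detours of its pair, and they all enter it or all leave it. So no detour carries flow, and one unit reaches $w_0$ along $P$.

Suppose inductively that one unit reaches $w_{i-1}$ on an ordinary arc and that no special arc leaving $w_{i-1}$ carries flow. Then $(w_{i-1},w_i)$ is saturated and $(f_i,w_{i-1})$ is empty. It follows that $(f_i,g_i)$ is saturated, and hence that $(w_i,g_i)$ is empty. This completes the induction, so $\mathrm{PES}(R)=0$.

*No case.* Let $|D|<M$. Then every pair has an intact detour, and some cell $i$ is intact. Take an integral maximum flow $x$ of $G-D$. If it uses a special arc, we are done, so assume that it does not.

If $x$ uses $(s,z)$, it follows a path from $z$ to $w_0$ in $H$. That path contains both nodes of some pair, and we reroute the part between them along an intact detour.

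If $x$ does not use $(s,z)$, then $(w_{i-1},w_i)$ is empty. Since $x$ is maximum, it uses $s\to f_i\to g_i\to t$. We reroute this unit along $f_i\to w_{i-1}\to w_i\to g_i$.

In both cases we obtain a maximum flow with an active special arc, so $\mathrm{pes}(D)>0$. The statement on approximations follows as in Theorem 2. □

## 7. Conclusions and Future Directions

The follower's tie-breaking rule determines whether extra budget can replace computation. On unit networks, twice the budget always suffices in the optimistic problem, whereas the pessimistic problem requires a factor nearly linear in the number of arcs unless P = NP. For bounded capacities and costs with unit-capacity special arcs, the optimistic threshold is exactly $2\rho U$ under the UGC and P ≠ NP.

These are worst-case results. The guarantee is weak when capacities or costs vary widely, as they do in the trafficking instances of Lopes da Silva et al. (2025), and we make no claim about actual interventions.

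Three questions remain open. We do not know whether the factor $\rho U$ for all-sink networks is optimal when $\rho U>1$. We have not determined the best objective factor when special arcs have capacity above one. Finally, Theorem 3 uses long paths, so the pessimistic problem may admit a much smaller budget factor on networks with few layers.
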